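# Exact convergence orders of inexact rescaled proximal methods for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva and Humes proved that an inexact rescaled proximal method converges at least quadratically on linear programs, assuming a quadratic bound on the distances, a strengthened error criterion and the existence of a limit point. We determine the exact rate under a much weaker criterion. For a solvable, strictly feasible linear program with nonconstant objective, the subproblem residuals may contain a fixed absolute error, provided it is below an explicit threshold. If the iterates are bounded, or the distances satisfy a mild condition at infinity, the optimality gap is eventually bounded by a multiple of a one-dimensional proximal step. A lower bound of the same form holds when the stepsizes are bounded and the relative tolerance is below one. In that case the power distance with parameter $r>0$ has order exactly $1+1/r$, and the rescaled entropy reaches accuracy $\epsilon$ in $\log^*(1/\epsilon)+O(1)$ iterations. Without the absolute error, and for distances of power or logarithmic type, we also find the best possible orders on convex problems with growth exponent $1\le p<2$.

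**Keywords.** Interior proximal methods, Linear Programming, order of convergence, elementary vectors.

**Mathematics Subject Classification.** 90C05, 90C25.

## 1. Introduction

The classical proximal method solves a linear program in finitely many steps [6, 13]. Its interior variants keep the iterates positive and therefore do not terminate, so one asks how fast they converge.

Tseng and Bertsekas [18] showed that rescaling makes the exponential multiplier method superlinearly convergent in Linear Programming (LP). Related results for $\varphi$-divergences appear in [1, 8]. Quadratic convergence was proved for second order homogeneous kernels with a quadratic term [2], for nonlinear rescaling with a unique dual solution [11], and for double regularizations [14]. These rates concern exact steps.

The closest work to ours is that of Silva and Humes [16], which builds on [15] and allows inexact steps. Their Theorem 5.2 gives at least quadratic convergence under three extra hypotheses:

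1. the distances obey $d_i(x,z)\le C(x-z)^2$;
2. besides a coordinatewise relative error criterion, each step passes an $\epsilon$-subgradient test;
3. the iterates have a limit point.

They leave open how to enforce the second hypothesis efficiently. As far as we know, the true order of these methods has not been determined, even for exact steps.

We show that the second hypothesis is unnecessary. In fact, the relative criterion can be relaxed by a *fixed* absolute tolerance. We replace the third hypothesis by a condition on the distances at infinity, which the first one implies. Under that condition, we replace the first hypothesis by one that is necessary and sufficient for a given order on all linear programs.

Our main result, Theorem 4.2, compares the optimality gap $\delta_k$ with one-dimensional proximal steps. For the usual rescaled Bregman distances it gives the following rates. The upper estimates hold for arbitrary stepsizes bounded away from zero. The lower ones require bounded stepsizes and a relative tolerance below one.

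| Kernel | Guarantee in [16] | Rate on every LP considered here |
|---|---|---|
| $x\log x$ | at least quadratic | $\log(1/\delta_{k+1})\asymp 1/\delta_k$ |
| $x-\sqrt x$ | at least quadratic | $\delta_{k+1}\asymp\delta_k^3$ |
| $-\log x$ | no rate | $\delta_{k+1}\asymp\delta_k^2$ |
| $1/x$ | no rate | $\delta_{k+1}\asymp\delta_k^{3/2}$ |

Several ideas come from earlier work. Conformal decompositions are classical [5, 12]. Our tolerance threshold is the analogue of the threshold for $\epsilon$-complementary slackness in network optimization [4]. Subgradient methods are known to tolerate small persistent errors at sharp minima [10]. For Bregman methods without rescaling, the influence of the boundary behavior of the kernel on linear and sublinear rates is studied in [3]. The main new ingredient is Lemma 3.4, which finds in each iteration a single coordinate that controls the progress of the whole method.

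Section 2 recalls the method, and Section 3 analyzes one iteration. Section 4 derives the rates for LP and examines the hypotheses. Section 5 treats nonlinear objectives.

We write $A'$ for the transpose of $A$, $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $\operatorname{dist}_1$, $\operatorname{dist}_\infty$ for distances in the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$. For positive sequences, $u_k\asymp v_k$ means that $u_k/v_k$ is eventually bounded away from zero and infinity. Finally, $\log^*u$ is the number of times the logarithm must be applied to $u$ to obtain a value at most one.

## 2. Preliminaries

Let $f$ be a proper lower semi-continuous convex function and $A\in\mathbb R^{m\times n}$. We study the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathcal F=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\},\tag{1}$$

with optimal value $f^*$ and solution set $X^*$. The next assumption is in force throughout.

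**Assumption 2.1.** *$X^*\neq\emptyset$, and some $x\in\operatorname{ri}\operatorname{dom}f$ satisfies $Ax=b$ and $x>0$.*

The distances are those of [16, Definition 3.1] for the positive half-line, normalized by $d(z,z)=0$.

**Definition 2.2.** *A function $d:\mathbb R\times(0,\infty)\to(-\infty,\infty]$ is a* rescaled distance *if:*

*(D1) $d(\cdot,z)$ is closed, strictly convex and minimized at $z$, and the interior of its domain is $(0,\infty)$;*

*(D2) the derivative $d'(x,z)$ with respect to $x$ exists for $x,z>0$, and it is jointly continuous at every point $(z,z)$;*

*(D3) $d'(x,z)\to-\infty$ as $x\downarrow0$;*

*(D4) there are $L_0,\epsilon_0>0$ such that $d'(x,z)\le L_0(x-z)$ whenever $0<z\le x<\epsilon_0$.*

The function $d'(\cdot,z)$ is continuous, strictly increasing and zero at $z$. Hence, for $s>0$, there is a unique $R(z,s)\in(0,z)$ such that

$$d'\big(R(z,s),z\big)=-s.$$

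This is the proximal step from $z$ for the problem $\min\{sx\mid x\ge0\}$. It decreases with $s$, and $d'(x,z)\le-s$ if and only if $x\le R(z,s)$.

For $u\ge1$, let $\ell_r(u)=u^r$ if $r>0$, and $\ell_0(u)=1+\log u$.

**Definition 2.3.** *A rescaled distance has* type $r\ge0$ *with constant $L$ if*

$$|d'(x,z)|\le L\,|x-z|\,\ell_r\big(\max\{1,z/x\}\big)\qquad\text{for all }x,z>0.$$

The basic examples are the *power distances* $d^{(r)}$. Their derivatives and proximal steps are

$$\begin{aligned}
r>0:&\quad d'(x,z)=\frac zr\Big(1-\Big(\frac zx\Big)^r\Big),& R(z,s)&=z\Big(1+\frac{rs}z\Big)^{-1/r},\\
r=0:&\quad d'(x,z)=z\log\frac xz,& R(z,s)&=z\exp(-s/z).
\end{aligned}\tag{2}$$

In both cases $R$ increases with $z$. The values $r=0,\frac12,1,2$ give the four rows of the table above.

The distance $d^{(r)}$ has type $r$. For $x\ge z$, concavity of $d'(\cdot,z)$ gives $d'(x,z)\le x-z$. For $u=x/z\le1$, use $1-u^r\le\max\{1,r\}(1-u)$ if $r>0$, and $u\log(1/u)\le1-u$ if $r=0$.

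The distances admitted in [16, Theorem 5.2] fit this classification.

**Lemma 2.4.** *If $d(x,z)\le C(x-z)^2$ for all $x,z>0$, then $d$ has type $1$ with constant $4C$.*

*Proof.* If $x>z/2$, convexity gives $|d'(x,z)||x-z|\le d(2x-z,z)\le4C(x-z)^2$. If $x\le z/2$, then $|d'(x,z)|(x-t)\le d(t,z)\le Cz^2$ for $0<t<x$. Letting $t\downarrow0$ gives $|d'(x,z)|\le Cz^2/x\le2C(z-x)z/x$. □

We now state the method. Fix rescaled distances $d_1,\dots,d_n$, and let $R_1,\dots,R_n$ be their proximal steps.

**Rescaled proximal method with absolute tolerance**

(1) **Initialization:** *Choose $x^0>0$, $\underline\alpha>0$, a relative tolerance $\sigma\in[0,1]$ and an absolute tolerance $\beta\ge0$.*

(2) **Iteration:** *Choose stepsizes $\alpha_i^k\ge\underline\alpha$. Find $x^{k+1}>0$, $y^{k+1}$ and $\gamma^{k+1}$ such that*

$$Ax^{k+1}=b,\qquad\gamma^{k+1}\in\partial f(x^{k+1})-A'y^{k+1},\tag{3}$$

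*and, for $i=1,\dots,n$,*

$$\Big|\gamma_i^{k+1}+\frac{d_i'(x_i^{k+1},x_i^k)}{\alpha_i^k}\Big|\le\sigma\,\frac{|d_i'(x_i^{k+1},x_i^k)|}{\alpha_i^k}+\beta.\tag{4}$$

The case $\sigma=1$, $\beta=0$ is the primal-dual method (9)–(10) of [16]. Exact steps correspond to $\sigma=\beta=0$, and they exist by [16, Proposition 4.5]. Tolerances $\beta_k\to0$, however slowly they decrease, are covered by our LP results after discarding finitely many iterations.

For $k\ge1$ the point $x^k$ is feasible, and we set

$$\delta_k=f(x^k)-f^*,\qquad\pi_k=\delta_k-\delta_{k+1}.$$

When $k$ is fixed, we abbreviate $\gamma=\gamma^{k+1}$ and $\Delta=x^k-x^{k+1}$.

**Lemma 2.5.** *If $|\gamma_i|>\beta$, then $\gamma_i\Delta_i>0$ and*

$$|d_i'(x_i^{k+1},x_i^k)|\ge\underline\alpha\,(|\gamma_i|-\beta)/2.$$

*Proof.* The number $u=-d_i'(x_i^{k+1},x_i^k)/\alpha_i^k$ has the sign of $\Delta_i$, and (4) gives $|\gamma_i-u|\le|u|+\beta$. If $\gamma_iu\le0$, the left side equals $|\gamma_i|+|u|$, which contradicts $|\gamma_i|>\beta$. The same inequality gives $|\gamma_i|\le2|u|+\beta$. □

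## 3. The proximal step along elementary vectors

In this section and the next we assume the following.

**Assumption 3.1.** *$f(x)=\langle c,x\rangle$, and $f$ is not constant on $\mathcal F$.*

Then $c$ is not orthogonal to $\ker A$, so no strictly positive point is optimal. In particular, $\delta_k>0$ for all $k\ge1$. Moreover, (3) gives

$$\langle\gamma,v\rangle=\langle c,v\rangle\qquad\text{for all }v\in\ker A.\tag{5}$$

A nonzero $g\in\ker A$ is *elementary* if its support is minimal among the nonzero vectors of $\ker A$. Up to scaling, there are finitely many elementary vectors. We say that $g$ *conforms* to $v$ if $g_iv_i>0$ whenever $g_i\ne0$.

Every $v\in\ker A$ is a sum of at most $n$ elementary vectors that conform to $v$; see [12] or [5, Lemma 2.1]. We call such a sum a *conformal decomposition*. Each partial sum $w$ of it conforms to $v$ and satisfies $|w_i|\le|v_i|$ for all $i$.

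With $g$ ranging over the elementary vectors, define

$$\chi=\min_{\langle c,g\rangle\ne0}\frac{|\langle c,g\rangle|}{\|g\|_1},\qquad\Gamma=\|c\|_\infty\max_{g,\ i:\,g_i\ne0}\frac{\|g\|_1}{|g_i|}.$$

These constants depend only on $A$ and $c$. They satisfy $0<\chi\le\|c\|_\infty\le\Gamma$ and

$$|\langle c,g\rangle|\le\|c\|_\infty\|g\|_1\le\Gamma|g_i|\qquad\text{whenever }g_i\ne0.\tag{6}$$

The number $\chi$ will be the threshold for $\beta$. If $A$ and $c$ are integral and $\nu\ge1$ bounds the absolute subdeterminants of $A$, Cramer's rule gives $\chi\ge1/((m+1)\nu)$. For a totally unimodular $A$ and integral $c$, any $\beta<1/(m+1)$ is therefore below the threshold.

Let $N$ be the set of indices $i$ such that $x_i=0$ for all $x\in X^*$. By averaging solutions, fix $x^*\in X^*$ with $x_i^*>0$ for every $i\notin N$. Since $x^*$ is not strictly positive, $N\neq\emptyset$.

The first lemma is a form of Hoffman's error bound [7].

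**Lemma 3.2.** *Let $x\in\mathcal F$ and $\delta=\langle c,x\rangle-f^*$. There is $w\in\ker A$ conforming to $x-x^*$ such that*

$$|w_i|\le|x_i-x_i^*|\ \text{ for all }i,\qquad x-w\in X^*,\qquad\chi\|w\|_1\le\delta.$$

*Moreover,*

$$\chi\max_{i\in N}x_i\le\delta\le n\Gamma\max_{i\in N}x_i.\tag{7}$$

*Proof.* Take a conformal decomposition of $x-x^*$. For each of its terms $g$, the point $x^*+g$ lies coordinatewise between $x^*$ and $x$. It is therefore feasible, and $\langle c,g\rangle\ge0$.

Let $w$ be the sum of the terms with positive cost. Then $\langle c,w\rangle=\delta$, and the definition of $\chi$ gives $\chi\|w\|_1\le\delta$. The point $x-w$ is feasible and has cost $f^*$. Hence $x_i=w_i$ for $i\in N$, which proves the first inequality in (7).

A term $g$ with positive cost has $g_i\ne0$ for some $i\in N$. Otherwise $x^*-tg$ would be feasible and better than $x^*$ for small $t>0$. For this index, (6) gives $\langle c,g\rangle\le\Gamma|g_i|\le\Gamma x_i$. Summing over the terms proves the second inequality. □

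Next, errors below $\chi$ preserve descent. The vectors $\gamma^k$ also stay bounded regardless of the stepsizes, much as scaled projections do [17].

**Lemma 3.3.** *If $\beta<\chi$ and $k\ge1$, then $\pi_k\ge0$ and $\|\gamma^{k+1}\|_\infty\le2\Gamma$.*

*Proof.* Let $g$ be a term of a conformal decomposition of $\Delta$. Lemma 2.5 gives $\gamma_jg_j\ge-\beta|g_j|$ for every $j$. By (5),

$$\langle c,g\rangle\ge-\beta\|g\|_1>-\chi\|g\|_1.$$

The definition of $\chi$ then forces $\langle c,g\rangle\ge0$. Summing over the terms gives $\pi_k\ge0$.

If $|\gamma_i|\le\beta$, the second claim is clear. Otherwise $\gamma_i\Delta_i>0$, so some term satisfies $\gamma_ig_i>0$. For this term,

$$|\gamma_i||g_i|\le\langle c,g\rangle+\beta\|g\|_1\le2\|c\|_\infty\|g\|_1\le2\Gamma|g_i|.\qquad\square$$

We come to the main estimate. The step $\Delta$ may be long even near $X^*$, because the errors allow free motion parallel to the solution set. The proof deals with this by decomposing a combination of the step and the remaining displacement $w$.

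**Lemma 3.4.** *Let $\beta<\chi$ and $s=\underline\alpha(\chi-\beta)/2$. For every $k\ge1$ we have $\pi_k>0$, and there is an index $i$ such that:*

*(a) $x_i^{k+1}$ lies strictly between $x_i^k$ and $x_i^*$;*

*(b) $|d_i'(x_i^{k+1},x_i^k)|\ge s$;*

*(c) $|x_i^{k+1}-x_i^k|\le2\pi_k/\chi$;*

*(d) $|x_i^{k+1}-x_i^*|\ge\delta_{k+1}/(2n\Gamma)$.*

*Proof.* Let $w$ be given by Lemma 3.2 for the point $x^{k+1}$. Take any $M>0$ with $M\pi_k\le\delta_{k+1}/2$, and set

$$v=w-M\Delta\in\ker A.$$

Then $\langle c,v\rangle=\delta_{k+1}-M\pi_k\ge\delta_{k+1}/2$. So some term $g$ of a conformal decomposition of $v$ satisfies $\langle c,g\rangle\ge\delta_{k+1}/(2n)$. By (5) and the definition of $\chi$,

$$\sum_j\gamma_jg_j\ge\chi\sum_j|g_j|.$$

Hence there is an index $i$ with $g_i\ne0$ and $\gamma_ig_i\ge\chi|g_i|$.

Since $|\gamma_i|\ge\chi>\beta$, Lemma 2.5 gives (b). It also shows that $\Delta_i$ is nonzero and has the common sign of $\gamma_i$, $g_i$ and $v_i$. Therefore $w_i=v_i+M\Delta_i$ has this sign too, and

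$$|w_i|=|v_i|+M|\Delta_i|.\tag{8}$$

Because $w$ conforms to $x^{k+1}-x^*$, the numbers $x_i^k-x_i^{k+1}$ and $x_i^{k+1}-x_i^*$ have the same sign. This is (a). From (8) and (6),

$$|x_i^{k+1}-x_i^*|\ge|w_i|\ge|v_i|\ge|g_i|\ge\frac{\delta_{k+1}}{2n\Gamma},$$

which is (d).

Finally, (8) gives $0<M|\Delta_i|\le\|w\|_1\le\delta_{k+1}/\chi$. If $\pi_k=0$, every $M>0$ would be admissible. This is impossible, since $\Delta$ has only finitely many coordinates. Thus $\pi_k>0$, and the choice $M=\delta_{k+1}/(2\pi_k)$ proves (c). □

## 4. Rate of convergence for Linear Programming

### 4.1. Reduction to one dimension

Definition 2.2 imposes no uniformity for large centers $z$. To allow unbounded iterates we use the following condition.

**Assumption 4.1.** *For each $i$, $d_i'(x,z)\to0$ when $z\to\infty$ and $x-z\to0$.*

Every distance of some type $r$ satisfies it. By Lemma 2.4, so do all the distances in [16, Theorem 5.2].

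**Theorem 4.2.** *Let Assumptions 2.1 and 3.1 hold, and let $\{x^k\}$ be computed by (3)–(4) with $\beta<\chi$. Suppose that Assumption 4.1 holds or that $\{x^k\}$ is bounded; the latter is automatic if $X^*$ is bounded. Then:*

*(i) $\{\delta_k\}_{k\ge1}$ decreases strictly to zero, and*

$$\chi\operatorname{dist}_1(x^k,X^*)\le\delta_k\le\|c\|_\infty\operatorname{dist}_1(x^k,X^*).$$

*(ii) With $s=\underline\alpha(\chi-\beta)/2$, for all sufficiently large $k$,*

$$\delta_{k+1}\le2n\Gamma\max_{i\in N}R_i(x_i^k,s).$$

*(iii) If, in addition, $\sigma<1$ and all stepsizes are at most $\bar\alpha$, then for all $k\ge1$,*

$$\delta_{k+1}\ge\chi\max_{i\in N}R_i(x_i^k,S),\qquad S=\frac{3\Gamma\bar\alpha}{1-\sigma}.$$

*Proof.* Strict decrease follows from Lemma 3.4. The first inequality in (i) follows from Lemma 3.2, and the second from Hölder's inequality. In particular, $\{x^k\}$ is bounded if $X^*$ is. Since $\{\delta_k\}$ converges, $\pi_k\to0$.

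Let $i_k$ be the index given by Lemma 3.4. Suppose that $i_k=i$ for all $k$ in an infinite set $\mathcal K$. By (c), $x_i^{k+1}-x_i^k\to0$ along $\mathcal K$.

We claim that $x_i^k\to0$ along $\mathcal K$. Otherwise, a subsequence tends to some $z\in(0,\infty]$. If $z$ is finite, (D2) gives $d_i'(x_i^{k+1},x_i^k)\to0$ along that subsequence. If $z=\infty$, the iterates are unbounded, and Assumption 4.1 gives the same limit. Both cases contradict (b).

We also claim that $i\in N$. Otherwise $x_i^*>0$, and (a) gives $x_i^k<x_i^{k+1}<x_i^*$ for large $k\in\mathcal K$. Both $x_i^k$ and $x_i^{k+1}$ tend to zero, so (D4) again contradicts (b).

There are finitely many indices. Hence $i_k\in N$ for all large $k$, and $x_{i_k}^k\to0$. For such $k$ and $i=i_k$, property (a) reads $0<x_i^{k+1}<x_i^k$. Then (b) gives $x_i^{k+1}\le R_i(x_i^k,s)$, and (d) yields

$$\delta_{k+1}\le2n\Gamma\,x_i^{k+1}\le2n\Gamma\,R_i(x_i^k,s)\le2n\Gamma\,x_i^k.$$

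This proves (ii) and $\delta_k\to0$.

For (iii), criterion (4) and Lemma 3.3 give, for every $i$,

$$(1-\sigma)\,|d_i'(x_i^{k+1},x_i^k)|\le\bar\alpha\,(|\gamma_i|+\beta)\le3\Gamma\bar\alpha.$$

Thus $x_i^{k+1}\ge R_i(x_i^k,S)$, and the first inequality in (7) completes the proof. □

No uniqueness or nondegeneracy was assumed. By (i), the orders obtained below for $\delta_k$ also hold for the distance to $X^*$.

The theorem also removes the practical difficulty raised at the end of [16]. The left side of (4) is continuous in $(x^{k+1},y^{k+1})$. Hence, if $0<\beta<\chi$, any inner solver that maintains $Ax=b$ and converges to an exact primal-dual step satisfies (4) after finitely many iterations. No further test is needed.

We can now characterize the distances that guarantee a prescribed order.

**Corollary 4.3.** *Fix $\underline\alpha>0$, $q>1$ and rescaled distances satisfying Assumption 4.1. The following statements are equivalent.*

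*(a) For every $i$ and $s>0$, $R_i(z,s)=O(z^q)$ as $z\downarrow0$.*

*(b) For every linear program satisfying Assumptions 2.1 and 3.1, every sequence computed with $\beta<\chi$ satisfies $\delta_{k+1}=O(\delta_k^q)$.*

*(c) The conclusion in (b) holds for all sequences computed with exact steps.*

*Proof.* For $i\in N$, (7) gives $x_i^k\le\delta_k/\chi$. Hence (a) implies (b) by Theorem 4.2. Clearly (b) implies (c).

Suppose that (a) fails for some $i$ and $s$. Choose $z_j\downarrow0$ with $R_i(z_j,s)/z_j^q\to\infty$, and minimize $(s/\underline\alpha)x_i$ over $x\ge0$, with $A=0$ and $b=0$. An exact step changes only the $i$-th coordinate. By choosing $\alpha_i^k\ge\underline\alpha$, we can make $x_i^{k+1}$ any number in $(0,R_i(x_i^k,s)]$.

Alternate between landing on some $z_j$, with $j$ increasing, and taking the stepsize $\underline\alpha$. Along the steps of the second kind, $\delta_{k+1}/\delta_k^q\to\infty$. Thus (c) fails. □

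### 4.2. Explicit orders

For distances of type $r$, the upper estimate holds from the first feasible iterate. Its constants do not depend on $b$ or $x^0$.

**Corollary 4.4.** *Let Assumptions 2.1 and 3.1 hold, let $\beta<\chi$, and let all the distances have type $r$ with constant $L$. Set*

$$K=\frac{5n\Gamma}\chi,\qquad\tau=\frac{\underline\alpha\,\chi(\chi-\beta)}{4L}.$$

*Then $\delta_k\to0$ and, for every $k\ge1$,*

$$\delta_{k+1}\le\begin{cases}K\delta_k\,(\delta_k/\tau)^{1/r},&r>0,\\ K\delta_k\exp(1-\tau/\delta_k),&r=0.\end{cases}$$

*Proof.* Convergence follows from Theorem 4.2. Take $i$ from Lemma 3.4. By (c), $|\Delta_i|\le2\delta_k/\chi$. If $\Delta_i>0$, then (a) and (d) give $x_i^{k+1}\ge\delta_{k+1}/(2n\Gamma)$. So, for either sign of $\Delta_i$,

$$\max\Big\{1,\frac{x_i^k}{x_i^{k+1}}\Big\}\le1+\frac{4n\Gamma\delta_k}{\chi\delta_{k+1}}\le\frac{K\delta_k}{\delta_{k+1}}.$$

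Property (b) and Definition 2.3 now give $\tau/\delta_k\le\ell_r(K\delta_k/\delta_{k+1})$. Solving for $\delta_{k+1}$ proves the result. □

By Lemma 2.4, the case $r=1$, $\beta=0$ contains [16, Theorem 5.2], without its $\epsilon$-subgradient test or its limit point hypothesis. For the power distances, the next result shows that these rates are attained on every problem.

**Corollary 4.5.** *Let Assumptions 2.1 and 3.1 hold and $d_i=d^{(r)}$ for all $i$. Suppose that $\beta<\chi$, $\sigma<1$ and the stepsizes are bounded. Let $k(\epsilon)$ be the first $k\ge1$ with $\delta_k\le\epsilon$. If $r>0$, then*

$$\delta_{k+1}\asymp\delta_k^{1+1/r},\qquad k(\epsilon)=\frac{\log\log(1/\epsilon)}{\log(1+1/r)}+O(1).$$

*If $r=0$, then*

$$\log(1/\delta_{k+1})\asymp1/\delta_k,\qquad k(\epsilon)=\log^*(1/\epsilon)+O(1).$$

*The $O(1)$ terms refer to a fixed sequence, as $\epsilon\downarrow0$.*

*Proof.* Since $R$ increases with $z$, Theorem 4.2(iii) and (7) give

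$$\delta_{k+1}\ge\chi R\big(\delta_k/(n\Gamma),S\big).$$

Together with (2) and Corollary 4.4, this proves both relations between $\delta_{k+1}$ and $\delta_k$.

For $r>0$, put $q=1+1/r$ and $u_k=\log(1/\delta_k)$. Then $u_k\to\infty$ and $|u_{k+1}-qu_k|\le C$ for some $C$. At each step, $u_k-C/(q-1)$ is multiplied by at least $q$, and $u_k+C/(q-1)$ by at most $q$, once both are positive. Hence $u_k\asymp q^k$, which gives the first iteration count.

For $r=0$, put $u_k=1/\delta_k$. There are $a_1,a_2>0$ such that $\exp(a_1u_k)\le u_{k+1}\le\exp(a_2u_k)$ for large $k$. The sequences $v_k=a_1u_k/2$ and $w_k=2a_2u_k$ then eventually satisfy $v_{k+1}\ge\exp(v_k)$ and $w_{k+1}\le\exp(w_k)$. Multiplication by a positive constant changes $\log^*$ by a bounded amount. Therefore $\log^*u_k=k+O(1)$, which gives the second count. □

### 4.3. Sharpness of the hypotheses

The inequality $\beta<\chi$ cannot be relaxed in Theorem 4.2. For the problem $\min\{x\mid x\ge0\}$ we have $\chi=1$, and every positive constant sequence satisfies (4) with $\beta=1$. More generally, $\chi$ is the exact threshold for descent for every pair $(A,c)$.

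**Proposition 4.6.** *Let $A$ and $c$ come from a problem satisfying Assumptions 2.1 and 3.1. Let $\sigma=1$ and $\beta\ge\chi$. For any rescaled distances, there are a right-hand side $b$, a feasible $x>0$ and positive stepsizes such that some step from $x$ satisfies (3)–(4) and increases the objective.*

*Proof.* Take an elementary $g$ with $\langle c,g\rangle=\chi\|g\|_1$, and let $J$ be its support. The kernel of the column submatrix $A_J$ is spanned by $g_J$. The vector $c_J-\chi\operatorname{sgn}g_J$ is orthogonal to $g_J$, so it lies in the range of $A_J'$. Hence the affine set

$$\{\gamma\in c+\operatorname{range}A'\mid\gamma_J=\chi\operatorname{sgn}g_J\}$$

is nonempty. Let $\gamma$ be its point of least Euclidean norm. It is orthogonal to $\operatorname{range}A'\cap\{v\mid v_J=0\}$. Thus there is $u\in\ker A$ with $u_i=\gamma_i$ for all $i\notin J$.

Choose $M$ with $\langle c,Mg-u\rangle>0$, and then $x>0$ such that $x^+=x+Mg-u>0$. Set $b=Ax$. This problem is solvable, because dual feasibility does not depend on $b$.

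For $i\in J$ we have $|\gamma_i|\le\beta$, so (4) holds with any stepsize. For $i\notin J$ we have $x_i-x_i^+=\gamma_i$. If this number is zero, the left side of (4) vanishes. Otherwise, it vanishes for the positive stepsize $\alpha_i=-d_i'(x_i^+,x_i)/\gamma_i$. □

Theorem 4.2 also fails if both Assumption 4.1 and boundedness are omitted.

**Example 4.7.** Minimize $x_1$ subject to $x_2-x_4=x_1$, $x_3-x_5=x_1$ and $x\ge0$. The optimal value is zero. Use the rescaled distance $d(x,z)=(1+z)\,d^{(1)}(x,z)$, unit stepsizes, $\sigma=1$ and $\beta=0$. Note that $|d'(x,z)|=(1+z)/x\ge1$ when $z>1$ and $|x-z|=1/z$.

The vector $\gamma=(0,1,0,-1,0)$ belongs to $c+\operatorname{range}A'$. With it, (4) accepts a step that decreases $x_2$ by $1/x_2$, increases $x_4$ by $1/x_4$, and decreases $x_1$ by the sum of these amounts. The pair $(x_3,x_5)$ can be made as large as we wish in the same step. The roles of the two pairs can be exchanged.

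Start at $(2,6,6,4,4)$ and alternate the roles. At iteration $k=0,1,\dots$, make both entries of the free pair at least $2^{k+3}$. Then iteration $k$ decreases $x_1$ by at most $2^{-k-1}$, so $x_1^k\ge1$ for all $k$.

## 5. Extension to linearly constrained convex programming

We return to problem (1) with a general convex objective, and take $\beta=0$ as in [16]. By (3),

$$f(x)\ge f(x^{k+1})+\langle\gamma,x-x^{k+1}\rangle\qquad\text{for all }x\in\mathcal F.$$

Together with Lemma 2.5, this gives the descent inequality of [16, Lemma 4.3]:

$$\pi_k\ge\sum_i|\gamma_i||\Delta_i|\qquad(k\ge1).\tag{9}$$

We replace linearity by a growth condition.

**Assumption 5.1.** *There are $p\in[1,2)$ and $\mu>0$ such that*

$$\operatorname{dist}_\infty(x,X^*)\le\mu\,(f(x)-f^*)^{1/p}\qquad\text{for all }x\in\mathcal F\text{ with }f(x)\le f(x^1).$$

For $p=1$ this describes weak sharp minima [6]. For $1<p<2$, the classical proximal method has order at least $1/(p-1)$; see [9]. We determine how the boundary changes this order, starting with a counterpart of Lemma 3.4. Write $t_k=\operatorname{dist}_\infty(x^k,X^*)$.

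**Lemma 5.2.** *Let $\beta=0$, and let all the distances have type $r$ with constant $L$. If $k\ge1$ and $\delta_{k+1}>0$, there is an index $i$ such that $\theta=|\gamma_i|$ and $h=|\Delta_i|$ satisfy*

$$\theta h\le\pi_k,\qquad h\le2t_k,\qquad\theta\ge\frac{\delta_{k+1}}{2nt_{k+1}},\qquad\theta\le\frac{2L}{\underline\alpha}\,h\,\ell_r\Big(1+\frac{n\theta h}{\delta_{k+1}}\Big).$$

*Proof.* The first inequality holds for every index by (9). Let $\bar x,\hat x\in X^*$ attain $t_k$ and $t_{k+1}$, respectively. Both distances are positive. Put $M=t_{k+1}/t_k$ and

$$v=(x^{k+1}-\hat x)+M(x^{k+1}-\bar x).$$

The subgradient inequality gives $\langle\gamma,v\rangle\ge(1+M)\delta_{k+1}$. Choose $i$ with

$$\gamma_iv_i\ge(1+M)\delta_{k+1}/n.\tag{10}$$

By Lemma 2.5, $\gamma_i$, $v_i$ and $\Delta_i$ have the same sign. Therefore

$$|v_i|+Mh=|v_i+M\Delta_i|=\big|(x_i^{k+1}-\hat x_i)+M(x_i^k-\bar x_i)\big|\le2t_{k+1}.$$

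This proves the second inequality and, with (10), the third.

If $\Delta_i>0$, then $v_i\le(1+M)x_i^{k+1}$, because $\bar x,\hat x\ge0$. Hence (10) gives $x_i^{k+1}\ge\delta_{k+1}/(n\theta)$. For either sign of $\Delta_i$, it follows that $x_i^k/x_i^{k+1}\le1+n\theta h/\delta_{k+1}$. Lemma 2.5 and Definition 2.3 now give the last inequality. □

**Theorem 5.3.** *Let Assumptions 2.1 and 5.1 hold, let $\beta=0$, and let all the distances have type $r$. Then $\delta_k\to0$. Unless $\delta_k=0$ for some $k$, the following estimates hold.*

*(i) If $r>0$, then $\delta_{k+1}=O(\delta_k^q)$, where*

$$q=1+\frac{2-p}{\max\{p-1+r,\ pr\}}.$$

*(ii) If $r=0$ and $p>1$, then $\delta_{k+1}=O\big((\delta_k\log^p(1/\delta_k))^{1/(p-1)}\big)$.*

*(iii) If $r=0$ and $p=1$, then $\delta_{k+1}=O(\delta_k\exp(-a/\delta_k))$ for some $a>0$.*

*Proof.* By (9), we may assume that $\delta_k>0$ for all $k$. Below, $C$ denotes positive constants independent of $k$. Lemma 5.2 and Assumption 5.1 give

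$$\theta h\le\delta_k,\qquad h\le C\delta_k^{1/p},\qquad\delta_{k+1}^{1-1/p}\le C\theta.\tag{11}$$

The lemma also gives $\theta^2\le C\pi_k\,\ell_r(1+n\pi_k/\delta_{k+1})$. If $\delta_k$ had a positive limit, the right side would tend to zero, contradicting (11). Hence $\delta_k\to0$.

Let $r>0$. If $\theta h\le\delta_{k+1}$, the lemma gives $\theta\le Ch$, so $\delta_{k+1}^{p-1}\le C\delta_k$ by (11). For $p=1$ this is impossible when $k$ is large. For $p>1$ it proves the estimate, since $1/(p-1)\ge q$.

If instead $\theta h>\delta_{k+1}$, the lemma gives

$$\delta_{k+1}^r\le C\theta^{r-1}h^{r+1}.$$

When $r\le1$, we insert the bounds on $h$ and $\theta$ from (11) and obtain $\delta_{k+1}^{p-1+r}\le C\delta_k^{1+r}$. When $r\ge1$, we write $\theta^{r-1}h^{r+1}=(\theta h)^{r-1}h^2$ and obtain $\delta_{k+1}^r\le C\delta_k^{r-1+2/p}$. These are the two cases of (i).

For $r=0$, the lemma and (11) give

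$$\delta_{k+1}^{1-1/p}\le C\delta_k^{1/p}\big(1+\log(\delta_k/\delta_{k+1})\big).\tag{12}$$

If $p=1$, solving for $\delta_{k+1}$ proves (iii). If $p>1$, either $\delta_{k+1}\le\delta_k^{1/(p-1)}$, or $\log(\delta_k/\delta_{k+1})\le C\log(1/\delta_k)$. The first alternative gives (ii) directly, and the second gives it through (12). □

The formula for $q$ changes at the logarithmic barrier $r=1$. Both of its branches are optimal.

**Proposition 5.4.** *Let $r\ge0$ and $1\le p<2$. There are a one-variable problem satisfying Assumptions 2.1 and 5.1, and a sequence of exact steps with distance $d^{(r)}$ and stepsizes at least one, for which the estimate of Theorem 5.3 is attained up to a constant factor for infinitely many $k$. In case (iii), it is attained up to the value of $a$.*

*Proof.* We minimize over $x\ge0$, with $A=0$ and $b=0$. For $p=1$, take $f(x)=x$ and unit stepsizes, and apply (2). From now on, let $p>1$.

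Suppose that $r\le1$. Take $f(x)=|x|^p$ and unit stepsizes. Writing $z=x^k$ and $x=x^{k+1}$, we have $px^{p-1}=-d'(x,z)$. By Theorem 5.3, $z\to0$, and eventually $x\le z^{q'}$ for some $q'>1$. If $r>0$, then (2) gives $x^{p-1+r}\asymp z^{1+r}$, which is the order in (i). If $r=0$, then

$$px^{p-1}=z\log(z/x)\ge(q'-1)\,z\log(1/z),$$

which matches (ii).

Suppose now that $r>1$. Define $z_1=1$ and

$$\zeta_j=R(z_j,pz_j^{p-1}),\qquad z_{j+1}=\min\big\{\zeta_j/2,\ R(\zeta_j,pz_j^{p-1})\big\}.$$

Then $z_j\downarrow0$. Let $f$ equal $|x|^p$ outside $(0,1)$, and let it interpolate $x^p$ linearly on each interval $[z_{j+1},z_j]$. This function is convex and satisfies $f(x)\ge|x|^p$. Its slope $\lambda_j$ on $[z_{j+1},z_j]$ lies in $[z_j^{p-1},pz_j^{p-1}]$.

The exact step from $z_j$ with unit stepsize leads to $\xi_j=R(z_j,\lambda_j)\in[\zeta_j,z_j)$. By (2), $\zeta_j\asymp z_j^{1+(2-p)/r}$. Therefore

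$$f(\xi_j)\ge\lambda_j(\xi_j-z_{j+1})\ge\tfrac12z_j^{p-1}\zeta_j\asymp f(z_j)^{1+(2-p)/(pr)}.$$

Moreover, $z_{j+1}\le R(\xi_j,\lambda_j)$ by the monotonicity of $R$, and $\lambda_j\in\partial f(z_{j+1})$. Hence an exact step with stepsize $-d'(z_{j+1},\xi_j)/\lambda_j\ge1$ leads from $\xi_j$ to $z_{j+1}$. The sequence $z_1,\xi_1,z_2,\xi_2,\dots$ has the required property. □

Our estimates count outer iterations, and they require the equality constraints to hold exactly. Bounding the inner work under a fixed tolerance, and allowing errors in those constraints, are natural next questions.
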